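# Resample, Then Regress: A Quadratic Entropy Bound for One-Step Generative Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

One-step generative policies have no tractable density, which makes their entropy hard to use in maximum-entropy (MaxEnt) reinforcement learning. Regression on noisy actions averages the noise away, so recent methods turn to distribution matching. We show that regression suffices once the latent inputs are coupled. For any square-integrable generator followed by small Gaussian noise, two forward passes give an unbiased estimate of a lower bound on the policy entropy. The second pass resamples a random suffix of the latent blocks. The bound is a concave quadratic functional of the generator. As the number of blocks grows, it recovers the entropy of every distribution with finite variance and entropy.

The resulting actor objective satisfies a gradient-domination inequality with a dimension-free constant and a controllable bias. This holds for smooth critics under a covariance condition that covers Lipschitz perturbations of strongly concave functions and allows $2^d$ modes. If each cycle removes a fixed fraction of its excess regression loss, then $\widetilde O(\sqrt{d/\epsilon})$ cycles reach KL error $\epsilon$, with constants exponential in the squared size of the perturbation. Without any fitting assumption, minibatch SGD on a polynomial actor reaches expected KL error $\epsilon d$ using polynomially many samples in $d$, for fixed $\epsilon$ and critic constants. Under statewise fitting conditions, an actor–critic that uses the bound as its entropy bonus converges linearly to a neighborhood of the optimal MaxEnt value.

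## 1 Introduction

A one-step policy maps a state and a random latent input to an action in one forward pass. Such a policy is fast and can be multimodal, but its density is unavailable. MaxEnt RL ordinarily needs that density twice: to keep the actor from collapsing, and to compute the entropy bonus in the critic.

Luo et al. (2026) address the first need with DriftSpread. Their actor learns a critic-gradient step by regression. They observe that the same regression cannot learn the accompanying diffusion, because independent target noise only adds a constant to the loss. They therefore learn the diffusion by matching distributions, and they omit entropy from the critic. For a fixed critic they prove convergence to the Boltzmann distribution in an iterated limit, assuming that both population losses vanish in every cycle. Their implementation takes one optimizer step on each loss.

This leaves open whether an implicit actor can learn its entropy from a few of its own outputs, in a way that survives incomplete fitting. We show that it can. Split the latent input $z$ into blocks, let $z'$ be a copy with a random suffix resampled, and let $\bar z$ be a normalized sum of the blocks. At temperature $\lambda$ and step size $\eta$, the entire actor update is one regression:

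$$
f(z)\ \longleftarrow\ f(z')+\eta\nabla_aQ(a)+\sqrt{\lambda\eta}\,\bar z,
\qquad a=f(z)+\sqrt{\lambda\eta}\,\xi,\quad \xi\sim\mathcal N(0,I_d).
$$

This is stochastic gradient ascent on the MaxEnt objective, with entropy replaced by an asymptotically tight quadratic lower bound. It uses no density, score, kernel or auxiliary network.

Our main contributions are:

1. We give a two-evaluation entropy bound for arbitrary square-integrable generators with Gaussian output noise. It is asymptotically tight for all distributions of finite variance and entropy (Theorem 4.1).
2. For smooth, possibly multimodal critics satisfying a covariance condition, we prove gradient domination up to an explicit bias. Linear convergence follows under partial fitting (Theorem 4.2). For polynomial actors we remove the fitting assumption (Theorem 4.3).
3. We put the bound in the critic and prove convergence to a neighborhood of the optimal MaxEnt value, under uniform conditions on the critics and the fitting errors (Theorem 4.4). Corollary 5.2 verifies the critic condition in a standard class of MDPs.

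## 2 Related Work

**One-step policies and samplers.** Drifting trains a generator by regression on displaced samples (Deng et al., 2026). Kernel methods for learning from an energy include amortized Stein descent (Feng et al., 2017) and the sampler of Cao et al. (2026). Pauline et al. (2026) match a generator to its image under a Markov kernel, and prove convergence assuming exact steps in Wasserstein space. In RL, Zhu, Zhang, Gao and Li (2026) prove linear convergence of a Wasserstein proximal update. Zhu, Gao and Li (2026) prove global convergence of the explicit Langevin update, with $O(1/\epsilon)$ iterations. These three analyses, like that of Luo et al., concern updates of the action distribution. Ours concerns the generator and its least-squares loss.

**Entropy bounds.** Our inequality is an instance of the bound of Barber and Agakov (2003). Earlier applications to generators train a separate decoder (Dai et al., 2017; Li et al., 2019). DIME uses the transitions of a multi-step actor (Celik et al., 2025). We build the decoder from the generator's own conditional expectations, then eliminate those by Efron–Stein resampling.

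The closest mathematical precursor is Lemma 2 of Eldan, Mikulincer and Zhai (2018). It bounds relative entropy by a quadratic expression in the integrand of a Brownian martingale. Equality for the Föllmer process comes from the variational theory of Föllmer (1985), Boué and Dupuis (1998) and Lehec (2013). That continuous-time principle is not ours. To our knowledge, the finite two-evaluation form, the regression it yields and the convergence of that regression are new.

**Stochastic localization and control.** Our proofs use stochastic localization (Eldan, 2013). Covariance conditions like ours give log-Sobolev inequalities (Bauerschmidt and Bodineau, 2021) and regularity of the Brownian transport map (Mikulincer and Shenfeld, 2024). Itô maps also feed Brownian information to a single-pass network (Pan et al., 2026). Gradient methods for feedback controls are analyzed by Reisinger et al. (2022) and Zhou and Lu (2023). Our generator corresponds instead to an open-loop control. We compare it with the optimal feedback, in the spirit of the four-step scheme of Ma, Protter and Yong (1994).

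## 3 Preliminaries

### 3.1 Maximum-entropy RL

Consider an MDP with a standard Borel state space, actions in $\mathbb R^d$, reward $r$, transition kernel $P$, discount $\gamma<1$ and temperature $\lambda>0$. Write $\mathcal H$ for differential entropy. The soft Bellman operators are

$$
\mathcal T^\pi V=\mathbb E_\pi[r+\gamma PV]+\lambda\mathcal H(\pi),
\qquad
\mathcal TV=\lambda\log\int e^{(r+\gamma PV)/\lambda}\,da .
$$

We assume that $\mathcal T0$ is bounded. Then $\mathcal T$ is a monotone $\gamma$-contraction on bounded functions, with fixed point $V^*$. The soft value $V^\pi$ is the fixed point of $\mathcal T^\pi$.

Until Section 4.4 we fix a state and a critic. We write $U=Q(s,\cdot)/\lambda$, $Z=\int e^U$ and $\pi^*=e^U/Z$.

### 3.2 Standard inequalities

Let $\mathcal I(p\|q)=\mathbb E_p|\nabla\log(p/q)|^2$ for positive $C^1$ densities with finite second moments. We use four classical facts.

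**(F1)** If $q$ is $c$-strongly log-concave, then $\mathrm{KL}(p\|q)\le \mathcal I(p\|q)/(2c)$, $W_2(p,q)\le\sqrt{\mathcal I(p\|q)}/c$ and $\operatorname{Cov}(q)\preceq I/c$ (see Bakry, Gentil and Ledoux, 2014). If $\nabla\log q$ is $C$-Lipschitz, then $\mathbb E_q\nabla\log q=0$ and $\operatorname{Cov}(q)\succeq I/C$ (Cramér–Rao).

**(F2)** Let $X$ have finite second moment and let $O_t=tX+B_t$, with $B$ an independent Brownian motion. Put $v(t)=\mathbb E|X-\mathbb E[X\mid O_t]|^2$. Then $v$ is nonincreasing and $I(X;O_t)=\frac12\int_0^tv$ (Guo, Shamai and Verdú, 2005).

**(F3)** Let $\iota$ have a positive continuous density $p$. The increasing triangular map, defined through successive conditional distribution functions, is a bijection sending $\iota$ to a standard Gaussian $z$. It satisfies $\mathbb E|\iota-z|^2\le2\,\mathrm{KL}(p\|\mathcal N(0,I))$ (Talagrand, 1996).

**(F4)** A vector-valued polynomial $f$ of degree at most $D$ in Gaussian variables satisfies $\|f\|_{L^4}\le3^{D/2}\|f\|_{L^2}$ (Nelson, 1973).

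## 4 Method

### 4.1 A quadratic lower bound on entropy

Fix $h>0$ and an integer $m\ge1$. Define the grid

$$
\tau_j=(1+h)^j,\qquad t_j=\tau_j-1,\qquad \delta_j=t_j-t_{j-1}=h\tau_{j-1},\qquad T=t_m .
$$

The latent input $z=(z_1,\dots,z_m)$ consists of independent $\mathcal N(0,I_d)$ blocks. A *generator* is any square-integrable map $f:\mathbb R^{md}\to\mathbb R^d$, and $\|\cdot\|$ is the $L^2$ norm. Its policy $\pi_f$ is the law of

$$
a=f(z)+\xi/\sqrt T,\qquad \xi\sim\mathcal N(0,I_d)\text{ independent of }z.
$$

Draw an independent index $J$ with $\mathbb P(J=j)=\delta_j/T$. Obtain $z'$ from $z$ by keeping $z_1,\dots,z_{J-1}$ and resampling the other blocks. Set $\bar z=\sum_j\sqrt{\delta_j/T}\,z_j$. Our entropy estimate and its mean are

$$
\widehat{\mathcal H}=\frac d2\log\frac{2\pi}T+\sqrt T\,\bar z\cdot f(z)-\frac T4|f(z)-f(z')|^2,
\qquad
\underline{\mathcal H}(f)=\mathbb E\widehat{\mathcal H}.
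\tag{1}
$$

The linear term rewards the generator for responding to each block. The quadratic term penalizes late blocks more than early ones. Thus early blocks make coarse choices and late blocks add detail. The second moment of $\widehat{\mathcal H}$ is polynomially bounded in $d$, $T$ and $\mathbb E|f|^4$.

Define the actor objective and its gap by

$$
\Phi(f)=\mathbb EU(a)+\underline{\mathcal H}(f),\qquad \mathcal E(f)=\log Z-\Phi(f).
$$

**Theorem 4.1 (A tight quadratic entropy bound).**

(i) *The functional $\underline{\mathcal H}$ is concave and quadratic, and $\underline{\mathcal H}(f)\le\mathcal H(\pi_f)$ for every generator.*

(ii) *Let $\pi$ have finite second moment and finite entropy, and put $\bar v=\max\{\operatorname{tr}\operatorname{Cov}(\pi),d\}$. Some generator satisfies*

$$
W_2^2(\pi_f,\pi)\le 2d/T,\qquad \underline{\mathcal H}(f)\ge\mathcal H(\pi)-\bar v\,h(1+mh).
$$

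(iii) *Suppose that $\nabla U$ is $L$-Lipschitz, $Z<\infty$, and $\pi^*$ has finite second moment. With $\bar v$ defined from $\pi^*$,*

$$
\mathcal E(f)=\mathrm{KL}(\pi_f\|\pi^*)+\bigl[\mathcal H(\pi_f)-\underline{\mathcal H}(f)\bigr],
\qquad
\inf_f\mathcal E(f)\le \frac{Ld}T+\bar v\,h(1+mh).
$$

Since $mh\le2\log(1+T)$ for $h\le1$, these errors vanish when $T\to\infty$ and $h\log T\to0$. A small gap therefore gives both an accurate policy and an accurate entropy estimate. No isoperimetric assumption is needed here. The proof is in Appendix A.

### 4.2 Learning Drift and Spread in one regression

For the current generator $f$, form the label

$$
y=f(z')+\frac1T\nabla U(a)+\frac{\bar z}{\sqrt T},
\qquad g_f(z)=\mathbb E[y\mid z].
\tag{2}
$$

With $\eta=1/(\lambda T)$, this is the label in the introduction. Lemma B.1 shows that

$$
g_f=f+\tfrac1T\nabla\Phi(f),
$$

where the gradient is taken in $L^2$.

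Each cycle holds the labels fixed and fits the actor to them by squared loss. Whenever $\theta\mapsto f_\theta$ is differentiable into $L^2$, one SGD step on this loss is an unbiased ascent step on $\Phi(f_\theta)$, at any batch size. The weight on entropy requires no tuning. This is consistent with the joint-fitting counterexample of Luo et al., which concerns a maximum mean discrepancy penalty.

The excess regression loss of a candidate $f'$ is $\|f'-g_f\|^2$. We call a cycle *$(\alpha,\varepsilon_a)$-accurate*, for $\alpha\in(0,1]$, if

$$
\|f_{k+1}-g_{f_k}\|^2\le(1-\alpha)\|f_k-g_{f_k}\|^2+\varepsilon_a^2 .
\tag{3}
$$

The optimizer thus needs to remove only a fraction of the excess loss.

### 4.3 Theoretical analysis

For $t\ge0$ and $x\in\mathbb R^d$, let $\pi_{t,x}(a)\propto\exp(U(a)+x\cdot a-t|a|^2/2)$.

**Assumption 4.1 (Conditions on the critic).** There are constants $L\ge1$ and $b\ge0$ such that $\nabla U$ is $L$-Lipschitz, every $\pi_{t,x}$ is normalizable, and

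$$
\operatorname{Cov}(\pi_{t,x})\preceq\frac1{1+t}\Bigl(1+\frac b{\sqrt{1+t}}\Bigr)^2I .
$$

The covariance bound holds when $U$ is a $b$-Lipschitz perturbation of a $1$-strongly concave function (Section 5). Put

$$
\Lambda=e^{4b+b^2},\qquad
\beta=d\Bigl(600\Lambda^4Lh+\Lambda mh^2+\frac{3\Lambda^2L^3}{T^2}\Bigr),\qquad
\rho=\frac{\alpha}{20\Lambda^2T}.
$$

**Theorem 4.2 (Gradient domination and Boltzmann convergence).** *Suppose that Assumption 4.1 holds, $h\le1/(8\Lambda)$ and $T\ge8L/\alpha$.*

(i) *Every generator satisfies*

$$
\mathrm{KL}(\pi_f\|\pi^*)\le\mathcal E(f)\le5\Lambda^2\|\nabla\Phi(f)\|^2+\beta .
$$

(ii) *If every cycle is $(\alpha,\varepsilon_a)$-accurate, then from any initial generator,*

$$
\mathrm{KL}(\pi_{f_k}\|\pi^*)\le\mathcal E(f_k)\le(1-\rho)^k\mathcal E(f_0)+\beta+T\varepsilon_a^2/\rho .
$$

In particular, every stationary generator is within $\beta$ of the target in KL, even when the critic has many modes. The proof is in Appendix B.

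**Choosing the grid.** For $\epsilon\in(0,1]$, set

$$
T_0=\max\{8L/\alpha,\ 3\Lambda L^{3/2}\epsilon^{-1/2}\},\qquad
h=\frac{\epsilon}{1800\Lambda^4\,(L+\log(1+2T_0))},
\tag{4}
$$

and let $m$ be the least integer with $t_m\ge T_0$. Then $T\le2T_0$ and $mh\le2\log(1+2T_0)$. Each term of $\beta$ is at most $\epsilon d/3$, so $\beta\le\epsilon d$.

Replacing $\epsilon$ by $\epsilon/(2d)$ gives the absolute rate. For fixed $b,L,\alpha$ and $\varepsilon_a=0$, KL error $\epsilon$ is reached with $\widetilde O(d/\epsilon)$ blocks and $\widetilde O(\sqrt{d/\epsilon})$ cycles. The hidden logarithms include $\log\mathcal E(f_0)$.

We next remove the fitting assumption for a concrete actor. A *degree-$D$ polynomial actor* is a linear combination, with trainable coefficients in $\mathbb R^d$, of the orthonormal Hermite polynomials in $z$ of degree at most $D$. Start from zero. In each cycle, draw $n$ fresh pairs $(z^i,y^i)$ from (2) and take one gradient step, with learning rate one, on $\frac1{2n}\sum_i|f(z^i)-y^i|^2$.

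**Theorem 4.3 (One SGD step per cycle).** *For all $b\ge0$, $L\ge1$ and $\epsilon\in(0,1]$, there are $h,m,K,D,C$, independent of $d$, with the following property. If Assumption 4.1 holds, $|\nabla U(0)|\le L\sqrt d$ and $n\ge Cd^D$, then the degree-$D$ polynomial actor satisfies*

$$
\mathbb E\,\mathrm{KL}(\pi_{f_K}\|\pi^*)\le\epsilon d .
$$

The actor, the batch size and the running time are polynomial in $d$ for fixed $b,L,\epsilon$. The exponent is large. In a fixed dimension, the theorem gives any desired absolute accuracy. The proof is in Appendix C.

### 4.4 Entropy in the critic

The generator now also takes the state as input. Define the lower estimate of its soft value by

$$
\mathcal V(Q,f)(s)=\mathbb E_{a\sim\pi_f(\cdot\mid s)}Q(s,a)+\lambda\underline{\mathcal H}(f(s,\cdot)).
$$

Start from $Q_0$, $f_0$ and a constant $V_0\le\mathcal V(Q_0,f_0)$. Cycle $k$ has two steps.

1. Update $f_k$ to $f_{k+1}$ by regression on (2), using the critic $Q_k$.
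2. Fit $Q_{k+1}(s,a)$ to the label $r+\gamma[Q_k(s',a')+\lambda\widehat{\mathcal H}(s')]$, where $a'$ and $\widehat{\mathcal H}(s')$ are computed from $f_{k+1}$.

With $V_{k+1}=\mathcal V(Q_k,f_{k+1})$, the critic label has conditional mean exactly $r+\gamma PV_{k+1}$.

**Theorem 4.4 (Convergence of the actor–critic).** *Take a grid as in Theorem 4.2. Suppose that, for all $k\ge0$ and all states, $Q_k(s,\cdot)/\lambda$ satisfies Assumption 4.1 with the same $b,L$, the actor update satisfies (3), and $\|Q_k-r-\gamma PV_k\|_\infty\le\varepsilon_c$. Then $\pi_k=\pi_{f_k}$ satisfies*

$$
\|V^*-V^{\pi_k}\|_\infty\le\bigl(1-\rho(1-\gamma)\bigr)^k\|V^*-V_0\|_\infty
+\frac{3\lambda(\beta+T\varepsilon_a^2/\rho)+6\varepsilon_c/\rho}{(1-\gamma)^2}.
$$

Each cycle uses one partial actor fit and one Bellman backup. The proof is in Appendix D.

## 5 Examples

**Proposition 5.1.** *The covariance bound in Assumption 4.1 holds if $U=U_0+U_1$, where both terms are $C^1$, $U_0$ is $1$-strongly concave and $U_1$ is $b$-Lipschitz. It also holds, with the same $b$, for sums of such functions acting on disjoint groups of coordinates.*

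*Proof.* This estimate appears in Brigati and Pedrotti (2024); we include the argument. Let $\tau=1+t$, and let $q$ be the tilt built from $U_0$ alone. It is $\tau$-strongly log-concave, so (F1) gives $\operatorname{Cov}(q)\preceq I/\tau$ and $W_2(\pi_{t,x},q)\le b/\tau$. In any unit direction, the standard deviation of $\pi_{t,x}$ is therefore at most $\tau^{-1/2}+b/\tau$. For sums over disjoint groups, the covariance is block diagonal. ∎

**Many modes.** The critic $U(a)=\sum_i(\log\cosh(2a_i)-a_i^2/2)$ has $2^d$ modes. It satisfies Assumption 4.1 with $b=2$ and $L=3$ in every dimension.

**Bounded actions.** On $[-1,1]^d$, write $a_i=2F(u_i)-1$, where $F$ is the standard normal distribution function. Including the entropy Jacobian gives $U(u)=Q(a(u))/\lambda-|u|^2/2+\text{const}$. Hence every $C^2$ critic on the closed box satisfies Assumption 4.1 in these coordinates, for some $b$ and $L$.

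**Smooth MDPs.** Let $r=r_0-\lambda|a|^2/2$ with $r_0$ bounded. Suppose that $r_0(s,\cdot)$ and $PV(s,\cdot)$, for every measurable $V$ with values in $[0,1]$, have gradients that are bounded by $C_0$ and $C_0$-Lipschitz. After rescaling actions, this covers the model of Zhu, Gao and Li (2026).

**Corollary 5.2.** *In this model, put*

$$
\Delta=\frac{\sup r_0-\inf r_0+\lambda}{1-\gamma},\qquad b=\frac{C_0(1+\Delta)}\lambda,\qquad L=1+b .
$$

*Take a grid as in Theorem 4.2 with $\beta\le1$, exact critic backups and $(\alpha,0)$-accurate actor updates at every state. Initialize with*

$$
f_0=\sum_j\frac{\sqrt{\delta_j}}{\tau_j}z_j,\qquad
V_0=\frac{\inf r_0+\lambda(\frac d2\log2\pi-1)}{1-\gamma},\qquad Q_0=r+\gamma V_0 .
$$

*Then Assumption 4.1 holds throughout, the $V_k$ are nondecreasing, and $V_k\le V^{\pi_k}\le V^*$. For fixed $C_0,\Delta,\lambda,\gamma,\alpha$, a suitable grid gives $\|V^*-V^{\pi_k}\|_\infty\le\epsilon$ after $\widetilde O(\sqrt{d/\epsilon})$ cycles.*

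The dependence on accuracy improves on the $O(1/\epsilon)$ iterations of Zhu, Gao and Li, and the policy is a one-step generator with a latent input of fixed size. Both counts refer to population updates, and their constants depend differently on the model.

## 6 Conclusion and Limitations

The entropy of an implicit policy can be bounded, trained and passed to the critic using two coupled evaluations of the generator. The bound is asymptotically tight, and under Assumption 4.1 its regression update converges globally up to a controllable bias.

The guarantee for absolute error $\epsilon$ uses $\widetilde O(d^2/\epsilon)$ latent coordinates, and its constants grow exponentially in $b^2$. Condition (3) remains an assumption for general neural networks. The RL theorem assumes errors that are uniform over states and does not address exploration. We report no experiments.

## A The Entropy Bound

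Let $\mathcal F_j=\sigma(z_1,\dots,z_j)$ and $M_j=\mathbb E[f\mid\mathcal F_j]$, so that $M_m=f$. Given $J=j$ and $\mathcal F_{j-1}$, the outputs $f(z)$ and $f(z')$ are independent and identically distributed. Therefore

$$
\underline{\mathcal H}(f)=\frac d2\log\frac{2\pi}T+\sum_{j=1}^m\sqrt{\delta_j}\,\mathbb E[f\cdot z_j]-\frac12\sum_{j=1}^m\delta_j\|f-M_{j-1}\|^2 .
\tag{5}
$$

This is concave and quadratic in $f$.

### A.1 Validity: Theorem 4.1(i)

For fixed $a$, define an autoregressive probability density on the latent space:

$$
q(z\mid a)=\prod_j\mathcal N\bigl(z_j;\sqrt{\delta_j}\,(a-M_{j-1}),I\bigr).
$$

It integrates to one because $M_{j-1}$ depends only on earlier blocks. Its log ratio to the standard Gaussian density is

$$
S=\sum_j\Bigl[\sqrt{\delta_j}\,(a-M_{j-1})\cdot z_j-\frac{\delta_j}2|a-M_{j-1}|^2\Bigr].
$$

The entropy of $\pi_f$ is finite, since $\pi_f$ is a Gaussian convolution with finite second moment. The KL divergence from the joint law of $(z,a)$ to $\pi_f(a)q(z\mid a)$ equals

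$$
\mathcal H(\pi_f)-\frac d2\log\frac{2\pi e}T-\mathbb ES ,
$$

and is nonnegative. Now use $\mathbb E[M_{j-1}\cdot z_j]=0$ and $\mathbb E|a-M_{j-1}|^2=\|f-M_{j-1}\|^2+d/T$. By (5), $\frac d2\log(2\pi e/T)+\mathbb ES=\underline{\mathcal H}(f)$. ∎

### A.2 Tightness: Theorem 4.1(ii) and (iii)

Let $X\sim\pi$, and take $O_t$ and $v(t)$ from (F2). Put

$$
\mathcal G_j=\sigma(O_{t_1},\dots,O_{t_j}),\qquad X_j=\mathbb E[X\mid\mathcal G_j],\qquad v_j=\|X-X_j\|^2 .
$$

The last observation is sufficient for $X$, so $v_j=v(t_j)$. The best estimator of the form $\mathbb EX+c(O_t-t\mathbb EX)$ gives

$$
v(t)\le\frac{d\,v(0)}{d+t\,v(0)}\le\min\Bigl\{\frac dt,\frac{\bar v}{1+t}\Bigr\}.
\tag{6}
$$

*Constructing the latent input.* Define the innovation

$$
\iota_j=(O_{t_j}-O_{t_{j-1}}-\delta_jX_{j-1})/\sqrt{\delta_j}.
$$

Given $X$ and $\mathcal G_{j-1}$, its law is $\mathcal N(\sqrt{\delta_j}(X-X_{j-1}),I)$. Let $\nu_j$ be its law given $\mathcal G_{j-1}$ alone. The chain rule for KL and (F2) give

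$$
\mathbb E\,\mathrm{KL}(\nu_j\|\mathcal N(0,I))
=\frac{\delta_j}2v_{j-1}-\frac12\int_{t_{j-1}}^{t_j}v
\le\frac{\delta_j}2(v_{j-1}-v_j).
$$

Let $z_j$ be the image of $\iota_j$ under the triangular map (F3) for $\nu_j$. The explicit formula for this map is measurable in the history. Then $z_j$ is standard Gaussian and independent of $\mathcal G_{j-1}$. The maps are bijections, so $\mathcal F_j=\mathcal G_j$. Moreover,

$$
\|\iota_j-z_j\|^2\le\delta_j(v_{j-1}-v_j).
$$

Take $f=X_m$, viewed as a function of $z$. Then $M_j=X_j$, and $W_2^2(\pi_f,\pi)\le v_m+d/T\le2d/T$.

*Evaluating the bound.* Martingale orthogonality gives

$$
\mathbb E[f\cdot z_j]=\mathbb E[(X_j-X_{j-1})\cdot z_j],\qquad
\|X_j-X_{j-1}\|^2=v_{j-1}-v_j,\qquad
\|f-M_{j-1}\|^2=v_{j-1}-v_m .
$$

Also $\mathbb E[(X_j-X_{j-1})\cdot\iota_j]=\mathbb E[(X-X_{j-1})\cdot\iota_j]=\sqrt{\delta_j}\,v_{j-1}$. By Cauchy–Schwarz,

$$
\sqrt{\delta_j}\,\mathbb E[f\cdot z_j]\ge\delta_jv_{j-1}-\delta_j(v_{j-1}-v_j).
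$$

Substitution in (5) yields

$$
\underline{\mathcal H}(f)\ge\Bigl[\frac12\sum_j\delta_jv_{j-1}\Bigr]+\Bigl[\frac d2\log\frac{2\pi}T+\frac T2v_m\Bigr]-\sum_j\delta_j(v_{j-1}-v_j).
$$

The first bracket is at least $I(X;O_T)$ by (F2). The second is the cross-entropy $-\mathbb E\log\mathcal N(X;X_m,I/T)$, so it is at least $\mathcal H(X\mid O_T)$. Their sum is at least $\mathcal H(\pi)$.

For the last term, we sum by parts as in Benton et al. (2024). Since $\delta_{j+1}-\delta_j\le h^2\tau_j$, (6) gives

$$
\sum_j\delta_j(v_{j-1}-v_j)\le hv_0+\sum_{j=1}^{m-1}h^2\tau_jv_j\le\bar v\,h(1+mh).
$$

This proves (ii).

The identity in (iii) follows from $\log\pi^*=U-\log Z$. For the inequality, apply the construction to $\pi^*$, whose entropy is finite because $U$ grows at most quadratically. Both $X-f$ and $a-f$ have conditional mean zero given $z$. Smoothness therefore gives

$$
\mathbb EU(X)-\mathbb EU(a)\le\frac L2\Bigl(v_m+\frac dT\Bigr)\le\frac{Ld}T .
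$$

Combine this with (ii) and $\log Z=\mathbb EU(X)+\mathcal H(\pi^*)$. ∎

## B Boltzmann Convergence

We first express the gap as a sum of one-step KL divergences. We then bound the last of them by the gradient and propagate that bound backward through the blocks.

### B.1 Setting and the regression target

Fix a generator $f$, and define

$$
Y_0=0,\qquad Y_j=Y_{j-1}+\delta_jM_{j-1}+\sqrt{\delta_j}\,z_j,\qquad \bar U(x)=\mathbb EU(x+\xi/\sqrt T).
$$

These variables are used only in the proof.

**Lemma B.1.** *If $\nabla U$ is $L$-Lipschitz, then $G:=\nabla\Phi(f)=\nabla\bar U(f)+Y_m-Tf$ and $g_f=f+G/T$. For every $u\in L^2$,*

$$
\Phi(f+u)\ge\Phi(f)+\langle G,u\rangle-\frac{T+L}2\|u\|^2 .
\tag{7}
$$

*Proof.* Each map $f\mapsto f-M_{j-1}$ is an orthogonal projection. Hence the gradient of (5) is

$$
\sum_j\sqrt{\delta_j}\,z_j-\sum_j\delta_j(f-M_{j-1})=Y_m-Tf ,
$$

and its Hessian is at least $-T$. The formula for $G$ and (7) follow. Finally, $\mathbb E[f(z')\mid z]=\sum_j\delta_jM_{j-1}/T$, so $g_f=(Y_m+\nabla\bar U(f))/T$. ∎

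Assume from now on the hypotheses of Theorem 4.2. Let

$$
\psi_j(x)=\log\int e^{U(a)+x\cdot a-t_j|a|^2/2}\,da,\qquad \mu_j=\nabla\psi_j .
$$

Then $\mu_j(x)$ and $\nabla\mu_j(x)$ are the mean and covariance of $\pi_{t_j,x}$. Define

$$
\chi_j=\sup_x\|\nabla\mu_j(x)\|_{\rm op},\qquad \ell_j=\frac1{t_j+L},\qquad w_j=\chi_j-\ell_j,\qquad c_j=1-\delta_j\chi_j .
$$

By (F1), $\ell_jI\preceq\nabla\mu_j\preceq\chi_jI$.

Put $A=(1+b)^2$, and note that $A^2\le\Lambda$. Assumption 4.1 gives $\chi_j\le A/\tau_j$, so $c_j\ge1-hA\ge7/8$. If $\tau_j\ge4L$, then $t_j\ge3L$ and $t_j\ge3\tau_j/4$. In that case (F1) gives

$$
w_j\le\frac1{t_j-L}-\frac1{t_j+L}\le\frac{4L}{\tau_j^2}.
$$

Thus, for every $j$,

$$
\tau_jw_j\le A\min\{1,4L/\tau_j\}.
\tag{8}
$$

### B.2 An exact formula for the gap

Given $\mathcal F_{j-1}$, the law of $Y_j$ is $p_j=\mathcal N(Y_{j-1}+\delta_jM_{j-1},\delta_jI)$. Compare it with the law $q_j$ of

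$$
Y_{j-1}+\delta_jX+\sqrt{\delta_j}\,\zeta,\qquad X\sim\pi_{t_{j-1},Y_{j-1}},\quad \zeta\sim\mathcal N(0,I)\text{ independent of }X.
$$

Completing the square gives

$$
q_j(x)=e^{\psi_j(x)-\psi_{j-1}(Y_{j-1})}\,\mathcal N(x;Y_{j-1},\delta_jI).
\tag{9}
$$

Hence $q_j$ is $(c_j/\delta_j)$-strongly log-concave. The posterior of $X$ given $x$ is $\pi_{t_j,x}$, so

$$
\mathbb E_{q_j}x=Y_{j-1}+\delta_j\mu_{j-1}(Y_{j-1}),\qquad
\mathbb E_{q_j}\mu_j=\mu_{j-1}(Y_{j-1}).
\tag{10}
$$

Also let $p_*=\mathcal N(f,I/T)$ and $q_*=\pi_{T,Y_m}$.

**Lemma B.2.** *We have*

$$
\mathcal E(f)=\sum_{j=1}^m\mathbb E\,\mathrm{KL}(p_j\|q_j)+\mathbb E\,\mathrm{KL}(p_*\|q_*).
$$

*Proof.* All terms are integrable, since $U$ and the $\psi_j$ grow at most quadratically and $Y_j\in L^2$. By (9),

$$
\mathbb E\,\mathrm{KL}(p_j\|q_j)=\frac{\delta_j}2\|M_{j-1}\|^2+\mathbb E\psi_{j-1}(Y_{j-1})-\mathbb E\psi_j(Y_j).
$$

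Directly from the definitions,

$$
\mathbb E\,\mathrm{KL}(p_*\|q_*)=\mathbb E\psi_m(Y_m)-\mathbb EU(a)-\mathbb E[f\cdot Y_m]+\frac T2\|f\|^2-\frac d2\log\frac{2\pi}T .
$$

The $\psi$ terms telescope to $\psi_0(0)=\log Z$. Now insert

$$
\mathbb E[f\cdot Y_m]=\sum_j\bigl(\delta_j\|M_{j-1}\|^2+\sqrt{\delta_j}\,\mathbb E[f\cdot z_j]\bigr)
$$

and $\|f-M_{j-1}\|^2=\|f\|^2-\|M_{j-1}\|^2$. The remaining terms equal $-\Phi(f)$ by (5). ∎

### B.3 Gradient domination: Theorem 4.2(i)

Define the error in the conditional mean and its prediction by

$$
e_j=M_j-\mu_j(Y_j),\qquad \bar e_j=\mathbb E[e_j\mid\mathcal F_{j-1}].
$$

*The last step.* The scores of $q_*$ and $p_*$ differ by $\nabla U(a)+Y_m-Tf$. Under $p_*$, this vector has mean $G$ and total variance at most $L^2d/T$. Hence $\mathcal I(p_*\|q_*)\le|G|^2+L^2d/T$.

The density $q_*$ is $(T-L)$-strongly log-concave, and $T-L\ge7T/8$. By (F1),

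$$
\mathbb E\,\mathrm{KL}(p_*\|q_*)\le\frac4{7T}\Bigl(\|G\|^2+\frac{L^2d}T\Bigr),
\qquad
W_2(p_*,q_*)\le\frac8{7T}\Bigl(|G|+L\sqrt{d/T}\Bigr).
\tag{11}
$$

The score of $q_*$ has mean zero, so $T\mu_m(Y_m)=Y_m+\mathbb E_{q_*}\nabla U$. It follows that

$$
Te_m=-G+\mathbb E_{p_*}\nabla U-\mathbb E_{q_*}\nabla U .
$$

The last difference has norm at most $LW_2(p_*,q_*)$. Using $T\ge8L$ and $\tau_m\le9T/8$, we obtain

$$
\tau_m\|e_m\|\le\frac97\Bigl(\|G\|+\frac{L^2\sqrt d}{T^{3/2}}\Bigr).
\tag{12}
$$

*An intermediate step.* By (9), the scores of $q_j$ and $p_j$ differ by $\mu_j(x)-M_{j-1}$. Under $p_j$, this has mean $-\bar e_j$ and total variance at most $\chi_j^2\delta_jd$. Thus (F1) gives

$$
\mathrm{KL}(p_j\|q_j)\le\frac{\delta_j}{2c_j}\bigl(|\bar e_j|^2+\chi_j^2\delta_jd\bigr),
\qquad
W_2(p_j,q_j)\le\frac{\delta_j}{c_j}\bigl(|\bar e_j|+\chi_j\sqrt{\delta_jd}\bigr).
\tag{13}
$$

By (10),

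$$
e_{j-1}=\bar e_j+\mathbb E_{p_j}\mu_j-\mathbb E_{q_j}\mu_j ,
$$

and the means of $p_j$ and $q_j$ differ by exactly $\delta_je_{j-1}$. Split $\mu_j(x)$ into $\ell_jx$ and a $w_j$-Lipschitz remainder. This gives

$$
(1-\delta_j\ell_j)|e_{j-1}|\le|\bar e_j|+w_jW_2(p_j,q_j).
$$

Insert (13), and use $1+\delta_jw_j/c_j=(1-\delta_j\ell_j)/c_j$ and $1-\delta_j\ell_j\ge c_j$. Since $\|\bar e_j\|\le\|e_j\|$,

$$
\|e_{j-1}\|\le\frac{\|e_j\|}{c_j}+\frac{w_j\chi_j\delta_j^{3/2}\sqrt d}{c_j^2}.
\tag{14}
$$

*Solving the recursion.* Put $\omega_j=2b\tau_j^{-1/2}+b^2\tau_j^{-1}$. Assumption 4.1 gives $\tau_j\chi_j\le1+\omega_j$, so $c_j\tau_j\ge\tau_{j-1}(1-h\omega_j)$. Multiplying (14) by $\tau_{j-1}$ and using (8),

$$
\tau_{j-1}\|e_{j-1}\|\le\frac{\tau_j\|e_j\|}{1-h\omega_j}
+\frac{64}{49}A^2\sqrt{hd}\;\delta_j\tau_j^{-1/2}\min\{1,4L/\tau_j\}.
\tag{15}
$$

Summing geometric series gives

$$
\sum_jh\omega_j\le4b+b^2+bh\le4b+b^2+\tfrac1{32}\le2A .
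$$

Also $h\omega_j\le hA\le1/8$, so $\sum_j(h\omega_j)^2\le2hA^2\le1/4$. The inequality $-\log(1-x)\le x+x^2$ on $[0,1/2]$ now gives

$$
\prod_j(1-h\omega_j)^{-1}\le e^{9/32}\Lambda\le1.4\Lambda .
$$

For the additive terms, comparison with an integral of a decreasing function gives

$$
\sum_j\delta_j\tau_j^{-1/2}\min\{1,4L/\tau_j\}\le\int_0^\infty\tau^{-1/2}\min\{1,4L/\tau\}\,d\tau=8\sqrt L .
$$

Iterating (15) from (12), we find $\tau_j\|e_j\|\le E$ for all $j$, where

$$
E=\Lambda\Bigl(2\|G\|+\frac{2L^2\sqrt d}{T^{3/2}}+16\Lambda\sqrt{Lhd}\Bigr).
$$

*Summing the gap.* We have $\sum_j\delta_j/\tau_j^2\le1$ and $\delta_j^2\chi_j^2\le\Lambda h^2$. Lemma B.2, (11) and (13) give

$$
\mathcal E(f)\le\frac47\Bigl(E^2+\Lambda mh^2d+\frac{\|G\|^2}T+\frac{L^2d}{T^2}\Bigr).
$$

Finally,

$$
E^2\le8\Lambda^2\|G\|^2+\frac{16\Lambda^2L^4d}{T^3}+1024\Lambda^4Lhd .
$$

Since $T\ge8L\ge8$, these bounds imply $\mathcal E(f)\le5\Lambda^2\|G\|^2+\beta$. The KL bound follows from Theorem 4.1. ∎

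### B.4 Convergence under partial fitting: Theorem 4.2(ii)

Let $u=f_{k+1}-f_k$ and $u_*=g_{f_k}-f_k=G/T$. By (7),

$$
\Phi(f_{k+1})-\Phi(f_k)\ge\frac T2\bigl(\|u_*\|^2-\|u-u_*\|^2\bigr)-\frac L2\|u\|^2 .
$$

Condition (3) bounds the first term below by $\frac T2(\alpha\|u_*\|^2-\varepsilon_a^2)$. It also gives $\|u\|^2\le4\|u_*\|^2+2\varepsilon_a^2$. Since $L\le\alpha T/8$,

$$
\Phi(f_{k+1})-\Phi(f_k)\ge\frac\alpha{4T}\|G\|^2-T\varepsilon_a^2 .
\tag{16}
$$

Part (i) then gives

$$
\mathcal E(f_{k+1})\le(1-\rho)\mathcal E(f_k)+\rho\beta+T\varepsilon_a^2 .
\tag{17}
$$

Iterating proves the claim. ∎

## C Stochastic Gradient Training

We prove Theorem 4.3 by bounding the Sobolev norm of the iterates. This controls both the approximation error and the sampling error.

**The grid and the number of cycles.** Take $\alpha=1$, and use (4) with $\epsilon/3$, so that $\beta\le\epsilon d/3$. At $f_0=0$ we have

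$$
G=\nabla\bar U(0)+\sqrt T\,\bar z,\qquad |\nabla\bar U(0)|\le2L\sqrt d .
$$

Theorem 4.2(i) gives $\mathcal E(f_0)\le[5\Lambda^2(4L^2+T)+1]\,d$. We can therefore choose $K$, independent of $d$, with $(1-\rho)^K\mathcal E(f_0)\le\epsilon d/3$.

**Sampling error.** Let $\phi_1,\dots,\phi_N$ be the Hermite features, so that $N\le(md+1)^D$. Let $\Pi$ be the orthogonal projection onto their span. Take

$$
n\ge9^{D+1}(D+1)T^2N .
$$

This holds when $n\ge Cd^D$ for a suitable $C$ independent of $d$. The SGD step is

$$
f_{k+1}=f_k+\frac1n\sum_{i=1}^n\bigl(y^i-f_k(z^i)\bigr)\sum_{\nu=1}^N\phi_\nu(z^i)\phi_\nu .
$$

Hence $f_{k+1}=\Pi g_{f_k}+\zeta_k$, where $\mathbb E[\zeta_k\mid f_k]=0$.

From (2), $T\ge8L$ and $\mathbb E|\xi|^4\le3d^2$, we obtain $\|y-f_k(z)\|_{L^4}\le3\|f_k\|_{L^4}+\sqrt d$. By (F4), $\|\sum_\nu\phi_\nu^2\|\le3^DN$. Cauchy–Schwarz and another application of (F4) give

$$
\mathbb E\bigl[\|\zeta_k\|^2\mid f_k\bigr]
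\le\frac{9^{D+1}N}n\bigl(\|f_k\|+\sqrt d\bigr)^2
\le\frac{(\|f_k\|+\sqrt d)^2}{(D+1)T^2}.
\tag{18}
$$

**Regularity of the iterates.** Let $\|f\|_{\rm S}^2=\|f\|^2+\mathbb E\|\nabla_zf\|_{\rm HS}^2$. In the Hermite basis, this norm gives degree $p$ the weight $1+p$. Consequently:

- both $\Pi$ and the conditional expectations $\mathbb E[\cdot\mid\mathcal F_j]$ contract it;
- $\|\zeta_k\|_{\rm S}^2\le(D+1)\|\zeta_k\|^2$;
- $\|g-\Pi g\|^2\le\|g\|_{\rm S}^2/(D+1)$.

Recall that

$$
g_f=\sum_j\frac{\delta_j}TM_{j-1}+\frac1T\nabla\bar U(f)+\frac{\bar z}{\sqrt T}.
$$

The chain rule and $\|\bar z\|_{\rm S}=\sqrt{2d}$ give

$$
\|g_f\|_{\rm S}\le(1+L/T)\|f\|_{\rm S}+\frac{2L\sqrt d}T+\sqrt{\frac{2d}T}
\le(1+L/T)\|f\|_{\rm S}+\sqrt d .
$$

Put $R_k=(\mathbb E\|f_k\|_{\rm S}^2)^{1/2}$. With (18), we get $R_{k+1}\le(1+2L/T)R_k+2\sqrt d$. Since $R_0=0$,

$$
R_k+\sqrt d\le R_k+T\sqrt d/L\le e^{2LK/T}\,T\sqrt d\qquad(k\le K).
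$$

**Conclusion.** By orthogonality,

$$
\mathbb E\|f_{k+1}-g_{f_k}\|^2
=\mathbb E\|g_{f_k}-\Pi g_{f_k}\|^2+\mathbb E\|\zeta_k\|^2
\le\frac{2T^2e^{4LK/T}d}{D+1}.
$$

Choose $D$, independent of $d$, so that $T/\rho$ times this bound is at most $\epsilon d/3$. Apply (17) to each realization, with $\alpha=1$ and $\varepsilon_a=\|f_{k+1}-g_{f_k}\|$. Taking expectations and iterating gives $\mathbb E\,\mathcal E(f_K)\le\epsilon d$. ∎

## D Convergence of the Actor–Critic

### D.1 Proof of Theorem 4.4

The argument follows error propagation for modified policy iteration (Geist et al., 2019). Write

$$
\mathcal V^*(Q)=\lambda\log\int e^{Q/\lambda}\,da,\qquad \beta'=\lambda(\beta+T\varepsilon_a^2/\rho).
$$

Theorem 4.1 gives $\mathcal V(Q,f)\le\mathcal V^*(Q)$. At every state, (17) reads

$$
V_{k+1}\ge(1-\rho)\mathcal V(Q_k,f_k)+\rho\mathcal V^*(Q_k)-\rho\beta' .
\tag{19}
$$

*The values are nearly nondecreasing.* Let $u_k=\sup_s(V_k-\mathcal V(Q_k,f_k))_+$, so that $u_0=0$. By (19), $V_{k+1}\ge V_k-u_k-\rho\beta'$. Therefore

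$$
Q_{k+1}\ge Q_k-\gamma(u_k+\rho\beta')-2\varepsilon_c .
$$

Since $V_{k+1}=\mathcal V(Q_k,f_{k+1})$, this gives $u_{k+1}\le\gamma(u_k+\rho\beta')+2\varepsilon_c$. Hence

$$
u_k\le\bar u:=\frac{\rho\beta'+2\varepsilon_c}{1-\gamma}.
$$

We also have $V_{k+1}\le\mathcal TV_k+\varepsilon_c$, so each $V_k$ is bounded.

*The values approach the optimum.* Let $D_k=\sup_s(V^*-V_k)_+$. Then

$$
\mathcal V^*(Q_k)\ge\mathcal TV_k-\varepsilon_c\ge V^*-\gamma D_k-\varepsilon_c .
$$

Substituting in (19),

$$
D_{k+1}\le\bigl(1-\rho(1-\gamma)\bigr)D_k+\bar u+\rho(\varepsilon_c+\beta').
\tag{20}
$$

*The policy achieves its estimated value.* The entropy estimate is a lower bound, so

$$
\mathcal T^{\pi_k}V_k\ge\mathcal V(Q_k,f_k)-\varepsilon_c\ge V_k-\bar u-\varepsilon_c .
$$

Together with $\mathcal T^{\pi_k}0\le\mathcal T0$, this shows that $\pi_k$ has bounded one-step soft reward. Iterating $\mathcal T^{\pi_k}$ gives

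$$
V^{\pi_k}\ge V_k-\frac{\bar u+\varepsilon_c}{1-\gamma}.
$$

Combine this with (20) and $V^{\pi_k}\le V^*$. The terms that do not decay total at most

$$
\frac{2\bar u/\rho+2\varepsilon_c+\beta'}{1-\gamma}\le\frac{3\beta'+6\varepsilon_c/\rho}{(1-\gamma)^2}.
\qquad∎
$$

### D.2 Proof of Corollary 5.2

For $U=-|a|^2/2$, formula (5) gives

$$
\Phi(f_0)=\frac d2\Bigl(\frac{mh}{1+h}+\log\frac{2\pi}T-\frac1T\Bigr)\ge\frac d2\log2\pi-\beta .
$$

Here we used $mh/(1+h)\ge\log(1+T)-mh^2$ and $\log(1+1/T)\ge1/T-1/(2T^2)$. Since $\beta\le1$, it follows that $V_0\le\mathcal V(Q_0,f_0)$. Comparison with constant rewards gives $V_0\le V^*\le V_0+\Delta$.

Suppose inductively that $V_0\le V_k\le V^*$ and $V_k\le\mathcal V(Q_k,f_k)$. Then $Q_k/\lambda+|a|^2/2$ has an action gradient that is bounded by $b$ and $b$-Lipschitz. Proposition 5.1 verifies Assumption 4.1. By (16),

$$
V_k\le\mathcal V(Q_k,f_k)\le V_{k+1}\le\mathcal TV_k\le V^* .
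$$

Thus $Q_{k+1}\ge Q_k$, and so $V_{k+1}\le\mathcal V(Q_{k+1},f_{k+1})$. This closes the induction. It also gives $\mathcal T^{\pi_k}V_k\ge V_k$, hence $V^{\pi_k}\ge V_k$.

Finally, use (4) to make $\beta\le\min\{1,\epsilon(1-\gamma)^2/(6\lambda)\}$. Then $T=O(\sqrt{d/\epsilon})$ for $\epsilon\le1$, and Theorem 4.4 gives the stated number of cycles. ∎
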